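# When Does Gradient Learning Learn a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning fits a vector field to comparisons of nearby labels, and nothing forces that field to be a gradient. We identify its limit for a general loss and determine when the limit is a gradient for every smooth distribution. Among even losses on label differences, only the square and the hyperbolic cosine qualify. With the absolute loss and other robust losses, every smooth vector field occurs as a limit, even when the regression function is zero. Comparing more than two labels does not restore robustness. If a regression scheme on $k$ points always learns a gradient, a fraction $\varepsilon$ of outliers of large size $\tau$ can bias it by order $\varepsilon^{\lfloor k/2\rfloor}|\tau|$. This exponent is attained for every $k$.

**Keywords:** gradient learning, Tikhonov regularization, robust loss, integrability, breakdown point

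## 1. Introduction

Mukherjee and Zhou (2006) proposed to rank variables and measure their covariation by estimating the gradient of the regression function directly. Their algorithm never estimates the function. It compares the labels of nearby points and searches for a vector field that explains the differences. With the square loss the field converges to the gradient. The same paper proposes a second loss for classification, and robust losses have since been used for regression (Feng et al., 2016). In each case the output is interpreted as a gradient, although the search is not restricted to gradients. We ask for which losses the limit is the gradient of any function at all.

We begin with a family of schemes containing both proposals of Mukherjee and Zhou. We then state the question precisely and summarize the answer.

### 1.1 Schemes and Losses

Let $X$ be the closed unit ball of $\mathbb R^n$, $n\ge2$, and let $Y\subset\mathbb R$ be a Borel set. Let $K$ be a Mercer kernel whose reproducing kernel Hilbert space $\mathcal H_K$ is dense in $C(X)$, and put $\kappa=\sup_x\sqrt{K(x,x)}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with regression function $f_\rho$. Write $g_s$ for the density of $\mathcal N(0,s^2I_n)$.

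A *loss on $k\ge2$ points* is a Borel function $L(\mathbf y;t)$ of labels $\mathbf y\in Y^k$ and predicted increments $t=(t_2,\dots,t_k)\in\mathbb R^{k-1}$.

**Definition 1** *The learning scheme with loss $L$ returns a minimizer $\vec f_{\mathbf z,\lambda}$ of $\mathcal E_{\mathbf z}(\vec f)+\lambda\|\vec f\|_K^2$ over $\mathcal B_\lambda=\{\vec f\in\mathcal H_K^n:\lambda\|\vec f\|_K^2\le1\}$, where*

$$\mathcal E_{\mathbf z}(\vec f)=\frac{(m-k)!}{m!\,s^2}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{j=2}^kg_s(x_{i_j}-x_{i_1})\;L\Big(y_{i_1},\dots,y_{i_k};\big(\vec f(x_{i_1})\cdot(x_{i_j}-x_{i_1})\big)_{j=2}^k\Big).$$

Up to a rescaling of $\lambda$, the schemes of Mukherjee and Zhou are the cases $k=2$ with $L=(y_1-y_2+t)^2$ and $L=\phi(y_1(y_2-t))$. The constraint $\mathcal B_\lambda$ is there to accommodate nonconvex losses. For convex losses we shall see that it changes nothing with probability tending to one.

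We assume throughout that, for labels in any bounded set,

$$|L(\mathbf y;0)|\le C,\qquad|L(\mathbf y;t)-L(\mathbf y;t')|\le Ce^{C(|t|+|t'|)}|t-t'|.\tag1$$

Smoothness may come from the loss or from the labels, so we allow two types of loss.

- **Type S.** $L$ is $C^\infty$ in $t$, with derivatives bounded on bounded sets of $(\mathbf y,t)$. Here $\mathcal M$ denotes the finite signed measures on $Y$ with bounded support.
- **Type R.** $Y=\mathbb R$ and $L=V(y_1-y_2+t_2,\dots,y_1-y_k+t_k)$, where $V$ need not be smooth. Here $\mathcal M=C_c^\infty(\mathbb R)$, with densities regarded as measures.

Let $\mathcal M_+$ be the convex cone of nonzero nonnegative elements of $\mathcal M$, so that $\mathcal M=\mathcal M_+-\mathcal M_+$. The multilinear form

$$\Lambda(\mu_1,\dots,\mu_k;t)=\int L(\mathbf y;t)\,d\mu_1(y_1)\cdots d\mu_k(y_k)$$

is smooth in $t$. For type R this follows on substituting $y_j+t_j$ for $y_j$.

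**Definition 2** *A loss of type S or R is **admissible** if*

$$H(\mu):=\sum_{j=2}^k\partial_{t_j}^2\Lambda(\mu,\dots,\mu;0)>0\qquad\forall\mu\in\mathcal M_+.$$

For $k=2$, every even convex $V$ that satisfies (1) and has a unique minimum is admissible, because the measure $V''$ charges each neighborhood of $0$. This covers the absolute and Huber losses. The correntropy loss $1-e^{-t^2}$ is admissible too, because the Fourier transform of its second derivative is positive almost everywhere. Losses are assumed admissible unless stated otherwise.

**Definition 3** *A distribution $d\rho=p(x)\,dx\,dP_x(y)$ is **regular** if $p\in C^\infty(\mathbb R^n)$ is positive exactly on the open unit ball, and the laws $P_x$ have a common bounded support and depend smoothly on $x$ in a neighborhood of $X$. Smooth dependence means $C^\infty$ in total variation norm for type S, and a jointly $C^\infty$ density for type R.*

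### 1.2 Learning a Gradient

For $\mu\in\mathcal M_+$ and $\xi\in\mathcal M$ define

$$\omega_\mu(\xi)=-\frac1{H(\mu)}\sum_{j=2}^k\partial_{t_j}\Lambda(\mu,\dots,\xi,\dots,\mu;0),\tag2$$

where $\xi$ occupies the $j$-th place. This is a differential form on $\mathcal M_+$, and $\omega_{c\mu}(c\xi)=\omega_\mu(\xi)$ for $c>0$.

**Definition 4** *For regular $\rho$ put $\mu_x=p(x)P_x$. The **limit field** $\vec a_\rho$ has components*

$$a_\ell(x)=\omega_{\mu_x}(\partial_\ell\mu_x)=\omega_{P_x}(\partial_\ell P_x)+\omega_{P_x}(P_x)\,\partial_\ell\log p(x),\qquad|x|<1.\tag3$$

*The loss is **conservative** if $\vec a_\rho$ is a gradient for every regular $\rho$.*

We prove that $\vec f_{\mathbf z,\lambda}$ converges to $\vec a_\rho$, and then establish three results.

(a) *Pairs can learn only three kinds of gradient.* If a loss on two points is conservative and its limit does not depend on $p$, the limit is a multiple of the gradient of $\beta/\alpha$, $\log(\beta/\alpha)$ or $\arg(\alpha+i\beta)$, where $\alpha,\beta$ are conditional expectations (Theorem 11).

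(b) *Robust losses can learn anything.* For the usual robust losses, any smooth vector field is the limit field of a model with any prescribed smooth regression function (Theorem 17).

(c) *No number of points gives both a gradient and robustness.* A conservative scheme that is correct for additive independent noise has breakdown point zero. Each two additional points buy exactly one power of the contamination rate (Theorem 19).

**Remark 5** *Earlier error analyses for the square loss have the target $\nabla f_\rho$ or its tangential part (Mukherjee and Zhou, 2006; Guo, 2010; Mukherjee et al., 2010). For classification, Mukherjee and Wu (2006) analyze a different scheme, which estimates a function together with its gradient. Localized pairwise losses for a finite dimensional parameter are studied by Honoré and Powell (2005) and Cattaneo et al. (2025), where integrability is not at issue. Casalaina-Martin et al. (2017) ask which values of a functional can be elicited from several observations. Our question concerns differentials of functionals. To our knowledge (a)–(c) are new.*

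**Remark 6** *Several ideas are borrowed. Lehmann (1963) observed that robust pairwise estimates of shift need not add up around a cycle, and the curl of $\vec a_\rho$ is a local form of this effect. The reduction to rank two in Theorem 11 parallels Fishburn's (1983) description of transitive skew-symmetric bilinear preferences. The spirals in Theorem 17 come from Nash (1954) and Narasimhan and Ramanan (1961). Lemma 12 is a form of the classical description of finite dimensional translation invariant spaces. Lemma 20 is a uniform version of the classical fact that a closed rational form has constant residues.*

### 1.3 Overview

Section 2 proves convergence to the limit field. Section 3 classifies the conservative losses on pairs and applies the result to regression and classification. Sections 4 and 5 prove (b) and (c). Section 6 discusses the scope of the results.

## 2. Error Analysis

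Errors are measured in $L^2(\nu)$, where $d\nu=H(\mu_x)\,dx$. This measure is comparable to $p^k\,dx$, so $\vec a_\rho\in L^2(\nu)^n$ by (3). Since $\mathcal H_K$ is dense in $C(X)$,

$$\mathcal D(\lambda):=\inf_{\vec g\in\mathcal B_\lambda}\Big\{\tfrac12\|\vec g-\vec a_\rho\|_\nu^2+\lambda\|\vec g\|_K^2\Big\}\to0\qquad\text{as }\lambda\to0.$$

Put $\bar n=(k-1)n$. Constants in this section depend only on $L$, $\rho$, $K$ and $n$.

**Theorem 7** *Let $\rho$ be regular, $m\ge k$ and $0<s^2\le\lambda\le1$. Then*

$$E\Big\{\tfrac12\|\vec f_{\mathbf z,\lambda}-\vec a_\rho\|_\nu^2+\lambda\|\vec f_{\mathbf z,\lambda}\|_K^2\Big\}\le\mathcal D(\lambda)+C\Big(\frac s{\lambda^{3/2}}+\frac1{s^{\bar n+1}\sqrt{m\lambda}}\Big).\tag4$$

*The right side tends to zero for $s=m^{-1/(2\bar n+3)}$ and $\lambda=\sqrt s$. If $L$ is convex in $t$, then for this choice $\vec f_{\mathbf z,\lambda}$ is the minimizer over all of $\mathcal H_K^n$ with probability tending to one.*

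Subtracting $L(\mathbf y;0)$ changes neither the scheme nor $\omega$, so in this section we take $L(\mathbf y;0)=0$. Write $\mathcal E=E\,\mathcal E_{\mathbf z}$. We compare $\mathcal E_{\mathbf z}$ with $\mathcal E$, and then $\mathcal E$ with a quadratic functional.

### 2.1 Sample Error

**Lemma 8** *We have $E\sup_{\mathcal B_\lambda}|\mathcal E_{\mathbf z}-\mathcal E|\le Cs^{-\bar n-1}(m\lambda)^{-1/2}$.*

**Proof** Following Hoeffding (1963), write $\mathcal E_{\mathbf z}$ as an average, over permutations of the sample, of means over $N=\lfloor m/k\rfloor$ disjoint $k$-tuples. By convexity it suffices to treat one such mean, whose terms are independent.

Each term depends on $\vec f$ only through $b=\vec f(x_{i_1})$, and $|b|\le\kappa\lambda^{-1/2}\le\kappa/s$. Let $u=(x_{i_j}-x_{i_1})_{j=2}^k$. By (1), the Lipschitz constant of the term on this ball is at most

$$Cs^{-\bar n-2}\,|u|\,e^{C|u|/s-|u|^2/(2s^2)}\le C's^{-\bar n-1}.$$

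Composing with the projection onto the ball extends the term to $\mathbb R^n$ with the same constant. Symmetrization and Theorem 22 of Appendix A bound each one-sided expected supremum by

$$\frac{Cs^{-\bar n-1}}N\,E\sup_{\vec f\in\mathcal B_\lambda}\sum_{i=1}^N\sum_{\ell=1}^n\epsilon_{i\ell}f_\ell(x_i)\le\frac{Cs^{-\bar n-1}}N\,\kappa\sqrt{\frac{nN}\lambda},$$

where the $\epsilon_{i\ell}$ are independent signs. Both one-sided suprema are nonnegative because $0\in\mathcal B_\lambda$, so their sum bounds the two-sided one. ■

### 2.2 Regularization Error

**Lemma 9** *Uniformly for $\vec f\in\mathcal B_\lambda$,*

$$\mathcal E(\vec f)=\tfrac12\|\vec f-\vec a_\rho\|_\nu^2-\tfrac12\|\vec a_\rho\|_\nu^2+O(s\lambda^{-3/2}).$$

**Proof** Set $\mu_x=0$ outside $X$ and $\Phi_x(u,t)=\Lambda(\mu_x,\mu_{x+u_2},\dots,\mu_{x+u_k};t)$. This function is smooth in $(x,u,t)$ and vanishes for $t=0$. With derivatives taken at $(u,t)=(0,0)$,

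$$\Phi_x(u,t)=\sum_jt_j\partial_{t_j}\Phi_x+\sum_{i,j}t_j\,u_i\cdot\nabla_{u_i}\partial_{t_j}\Phi_x+\frac12\sum_{i,j}t_it_j\partial_{t_i}\partial_{t_j}\Phi_x+O\big((|u|+|t|)^3e^{C|t|}\big).$$

This is Taylor's theorem for $|u|+|t|\le1$, and it follows from (1) otherwise.

Now $\mathcal E(\vec f)=s^{-2}\int_XE\,\Phi_x(u,t)\,dx$, where the $u_j$ are independent with density $g_s$ and $t_j=\vec f(x)\cdot u_j$. We have

$$Et_j=0,\qquad E\,t_ju_i=s^2\delta_{ij}\vec f(x),\qquad E\,t_it_j=s^2\delta_{ij}|\vec f(x)|^2.$$

By (2) and (3), the second sum has expectation $-s^2H(\mu_x)\,\vec f(x)\cdot\vec a_\rho(x)$. The third has expectation $\frac12s^2H(\mu_x)|\vec f(x)|^2$. Since $s|\vec f(x)|\le\kappa$, the remainder has expectation $O(s^3\lambda^{-3/2})$. Integrate over $x$. ■

**Proof of Theorem 7.** Compare the objective at $\vec f_{\mathbf z,\lambda}$ with its value at any $\vec g\in\mathcal B_\lambda$, and apply Lemmas 8 and 9 to both. This gives (4). For the stated parameters, both terms in parentheses equal $s^{1/4}$. Hence $\lambda\|\vec f_{\mathbf z,\lambda}\|_K^2\to0$ in probability, and the minimizer is interior to $\mathcal B_\lambda$ with probability tending to one. An interior minimizer of a strictly convex functional is its unique global minimizer. ■

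## 3. Conservative Losses

Let $D_\xi$ denote differentiation with respect to $\mu$ in the direction $\xi$. The exterior derivative of $\omega$ is

$$\Omega_\mu(\xi,\eta)=D_\xi[\omega_\mu(\eta)]-D_\eta[\omega_\mu(\xi)].$$

For any smooth family $\mu_x$ in $\mathcal M_+$, the chain rule gives

$$\partial_i[\omega_{\mu_x}(\partial_\ell\mu_x)]-\partial_\ell[\omega_{\mu_x}(\partial_i\mu_x)]=\Omega_{\mu_x}(\partial_i\mu_x,\partial_\ell\mu_x).\tag5$$

**Lemma 10** *A loss is conservative if and only if $\Omega=0$. In that case there is a **potential** $T:\mathcal M_+\to\mathbb R$ with $dT=\omega$ along smooth paths, and $\vec a_\rho=\nabla[T(\mu_x)]$.*

**Proof** Suppose the loss is conservative. Given $\mu,\xi,\eta$, write $\xi=\xi_+-\xi_-$ and $\eta=\eta_+-\eta_-$ with all four parts in $\mathcal M_+$. For $\delta>0$ let

$$\mu_x=\chi(x)\big\{\mu+\delta(e^{x^1}\xi_++e^{-x^1}\xi_-+e^{x^2}\eta_++e^{-x^2}\eta_-)\big\}.$$

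Here $x^1,x^2$ are the first two coordinates, and $\chi$ is smooth, radial, positive exactly on the open ball, and scaled to give total mass one. This defines a regular distribution. At $x=0$, (5) and scale invariance show that $\Omega(\xi,\eta)$ vanishes at $\mu+\delta(\xi_++\xi_-+\eta_++\eta_-)$. Let $\delta\to0$.

Conversely, let $\Omega=0$. Fix $\mu_*\in\mathcal M_+$ and put

$$T(\mu)=\int_0^1\omega_{\mu_*+u(\mu-\mu_*)}(\mu-\mu_*)\,du.$$

For a smooth path $\mu_\theta$, apply (5) to the family $\mu_*+u(\mu_\theta-\mu_*)$ and integrate in $u$. The result is $\partial_\theta T(\mu_\theta)=\omega_{\mu_\theta}(\partial_\theta\mu_\theta)$. ■

Until the end of Section 4 we take $k=2$. Let $\psi(\mu,\xi)=-\partial_t\Lambda(\mu,\xi;0)$, and let $h$ be the symmetric bilinear form with $h(\mu,\mu)=H(\mu)$. Then $\omega_\mu(\xi)=\psi(\mu,\xi)/H(\mu)$. By a *moment* we mean a functional $\mu\mapsto\int\varphi\,d\mu$ with $\varphi$ bounded on bounded sets.

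**Theorem 11** *A loss on two points is conservative if and only if*

$$\omega=\frac c2\,d\log H+b\,dT_0\tag6$$

*for constants $b,c$, where either $b=0$ or there are moments $\alpha,\beta$ satisfying one of the following:*

1. *$H=\alpha^2$ and $T_0=\beta/\alpha$;*
2. *$H=\alpha\beta$ and $T_0=\log(\beta/\alpha)$;*
3. *$H=\alpha^2+\beta^2$ and $T_0=\arg(\alpha+i\beta)$.*

*The limit field is then independent of the design density $p$ exactly when $c=0$, in which case $\vec a_\rho=b\,\nabla[T_0(P_x)]$. Every choice in 1–3 with $H>0$ on $\mathcal M_+$ is realized by a loss of type S.*

**Proof** The form (6) is closed, which proves sufficiency.

Suppose $\Omega=0$. Homogeneity gives $D_\mu[\omega_\mu(\eta)]=-\omega_\mu(\eta)$, and therefore

$$\Omega_\mu(\mu,\eta)=-D_\eta[\omega_\mu(\mu)],\tag7$$

where both occurrences of $\mu$ on the right are differentiated. So $\omega_\mu(\mu)$ is a constant $c$. By polarization, $A=\psi-ch$ is antisymmetric, and

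$$\omega=\frac c2\,d\log H+\frac{A(\mu,\cdot)}{H(\mu)}.$$

Differentiating any form of this kind gives

$$\tfrac12H(\mu)^2\,\Omega_\mu(\xi,\eta)=H(\mu)A(\xi,\eta)-h(\mu,\xi)A(\mu,\eta)+h(\mu,\eta)A(\mu,\xi).\tag8$$

Hence $H(\mu)A=h(\mu,\cdot)\wedge A(\mu,\cdot)$ for every $\mu\in\mathcal M_+$.

If $A=0$, take $b=0$. Otherwise one choice of $\mu$ shows that $A=\alpha\wedge\beta$ for two linearly independent moments. The factors of a nonzero wedge product span a uniquely determined plane. Thus $h(\mu,\cdot)\in\operatorname{span}\{\alpha,\beta\}$ for all $\mu\in\mathcal M_+$, and so for all $\mu\in\mathcal M$. By symmetry of $h$, the function $H$ is a quadratic form in $(\alpha,\beta)$.

This quadratic form takes positive values, so a change of basis in the plane turns it into $\alpha^2$, $\alpha\beta$ or $\alpha^2+\beta^2$. In the new basis $A=b\,\alpha\wedge\beta$ for some $b$, and in each case $(\alpha\,d\beta-\beta\,d\alpha)/H=dT_0$. In the third case the argument has a continuous branch because $\mathcal M_+$ is convex.

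By (3), the dependence on $p$ is the term $c\nabla\log p$. For the last assertion, identify moments and bilinear forms with their integrands and take $L=\frac12ht^2-(ch+b\,\alpha\wedge\beta)\,t$. ■

### 3.1 Regression

Let $L=V(y_1-y_2+t)$ be of type R with $V$ even. Then $\psi$ is the antisymmetric form

$$A(\xi,\eta)=\iint V'(v-y)\,\xi(y)\,\eta(v)\,dy\,dv,$$

so (8) holds whether or not the loss is conservative.

Suppose $P_x$ has density $q_x(\cdot-f(x))$. The forms $A$ and $h$ are translation invariant. Also $\partial_t\Lambda(\mu,\eta;t)=\Lambda(\mu,\eta';t)$, which gives $A(\mu,-\mu')=H(\mu)$. Therefore

$$\vec a_\rho(x)=\nabla f(x)+\frac{A(q_x,\nabla_xq_x)}{H(q_x)}.\tag9$$

The last term vanishes if $q_x$ is independent of $x$, or if every $q_x$ is even. In general it need not be a gradient. For example, $V(t)=t^4$ gives $\vec a_\rho=\nabla f_\rho+\nabla m_3/(6m_2)$, where $m_j(x)$ is the $j$-th conditional central moment.

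**Lemma 12** *Let $I$ be an open interval, possibly $\mathbb R$. The form $A$ has rank at most $r$ on $C_c^\infty(I)$ if and only if $Q(d/dt)V'=0$ on $I-I$, as a distribution, for a nonzero polynomial $Q$ of degree at most $r$.*

**Proof** The rank is the dimension of $\mathcal R=\{(V'*\xi)|_I:\xi\in C_c^\infty(I)\}$, a space closed under differentiation. If it is finite dimensional, let $Q$ be the characteristic polynomial of differentiation on $\mathcal R$. Then $Q(d/dt)V'$ annihilates all test functions supported in $v-I$, for each $v\in I$. These intervals cover $I-I$. Conversely, the equation places $\mathcal R$ in the kernel of $Q(d/dt)$ on $I$, whose dimension is $\deg Q$. ■

Thus the rank is finite exactly when $V'$ is an *exponential polynomial* on $I-I$, that is, a linear combination of functions $t^je^{\gamma t}$ with $\gamma\in\mathbb C$.

**Corollary 13** *Up to a positive factor and an additive constant, the conservative even losses are $V(t)=t^2$ and $V(t)=\cosh\gamma t$, $\gamma>0$. Their limit fields are respectively*

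$$\nabla f_\rho\qquad\text{and}\qquad\nabla\,\frac1{2\gamma}\log\frac{E(e^{\gamma y}\mid x)}{E(e^{-\gamma y}\mid x)}.$$

**Proof** If $V$ is conservative, (8) shows that $A$ has rank at most two. By Lemma 12, $g=V'$ solves an equation $g''+c_1g'+c_0g=0$ on $\mathbb R$ with real coefficients. Since $g$ is odd and nonzero, the even part of the equation forces $c_1=0$. Hence $g$ is a multiple of $t$, $\sinh\gamma t$ or $\sin\gamma t$. In the last case $H(\mu)$ is a multiple of $|\int e^{i\gamma y}d\mu|^2$, which vanishes for some $\mu\in\mathcal M_+$, contrary to admissibility.

Conversely, $t^2/2$ is case 1 of Theorem 11 with integrands $1,y$ and $b=1$. The loss $\gamma^{-2}\cosh\gamma t$ is case 2 with integrands $e^{-\gamma y},e^{\gamma y}$ and $b=1/(2\gamma)$. ■

### 3.2 Classification

We next identify the target of the scheme in Definition 2 of Mukherjee and Zhou (2006).

**Corollary 14** *Let $Y=\{1,-1\}$, and let $L=\phi(y_1(y_2-t))$ be of type S with $\phi''(\pm1)>0$. This loss is conservative if and only if $\phi'(1)=0$. For the logistic loss $\phi(t)=\log(1+e^{-t})$,*

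$$\vec a_\rho=\sinh(1)\,\nabla f_\rho-(1+e^{-1})\,f_\rho\,\nabla\log p.\tag{10}$$

**Proof** Write $\mu_\pm$ for the masses at $\pm1$. Then

$$\psi(\mu,\xi)=\phi'(1)(\mu_+\xi_+-\mu_-\xi_-)+\phi'(-1)(\mu_+\xi_--\mu_-\xi_+),$$

$$H(\mu)=\phi''(1)(\mu_+^2+\mu_-^2)+2\phi''(-1)\mu_+\mu_-.$$

At the two point masses, $\omega_\mu(\mu)=\pm\phi'(1)/\phi''(1)$. By (7), a conservative loss must have $\phi'(1)=0$. If $\phi'(1)=0$, then (7) gives $\Omega_\mu(\mu,\cdot)=0$, and so $\Omega=0$ because $\dim\mathcal M=2$.

For (10), substitute into (3) the masses $(1\pm f_\rho)/2$ and the values $\phi'(1)=-1/(1+e)$, $\phi'(-1)=-e/(1+e)$ and $\phi''(\pm1)=e/(1+e)^2$. ■

**Remark 15** *By (10), the logistic scheme gives a nonzero limit to variables that have no influence on the conditional law of the label. The conditional logit loss $\mathbf 1\{y_1\ne y_2\}\log(1+e^{-y_2t})$, used by Honoré and Powell (2005) for partially linear models, avoids this. It has $H=\mu_+\mu_-/2$ and $\omega=d\log(\mu_+/\mu_-)$. Although $H$ vanishes at point masses, the proof of Theorem 7 needs only $H(P_x)>0$ on $X$. So when $|f_\rho|<1$ on $X$, this convex scheme learns the gradient of the log odds without estimating the log odds.*

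## 4. Robust Losses

Corollary 13 shows that the usual robust losses are not conservative. We now show that their limits satisfy no constraint at all. We start with a special case.

**Proposition 16** *Let $V(t)=|t|$, and let $\vec v$ be any smooth vector field on $\mathbb R^n$. There is a regular distribution, with conditional mean and conditional median identically zero, for which $E\|\vec f_{\mathbf z,\lambda}-\vec v\|_\nu^2\to0$ with the parameters of Theorem 7.*

In the general result the noise stays arbitrarily close to a fixed law, and shares with it any finite list of moments and quantiles.

**Theorem 17** *Let $V$ be an even loss of type R. Let $q\in C_c^\infty(\mathbb R)$ be a probability density such that $I=\{q>0\}$ is an interval.*

1. *Suppose $V'$ is not an exponential polynomial on $I-I$. Choose a design density $p$ as in Definition 3, a smooth function $f$ and a smooth vector field $\vec v$ on $\mathbb R^n$, locally integrable functions $\varphi_1,\dots,\varphi_J$, and $0<\delta<1$. Then there is a regular distribution with design density $p$ and conditional densities $q_x(\cdot-f(x))$ such that*

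$$|q_x-q|\le\delta q,\qquad\int\varphi_jq_x=\int\varphi_jq\quad(1\le j\le J),\qquad\vec a_\rho=\vec v.$$

2. *Suppose $V'$ is an exponential polynomial on $I-I$. Then for regular models with $|q_x-q|\le\delta q$, the matrix $(\partial_ia_\ell-\partial_\ell a_i)$ has rank bounded independently of $n$. In particular, the conclusion of part 1 fails for large $n$.*

Part 1 applies for every $I$ to $|t|$, $\log\cosh t$ and $1-e^{-t^2}$. It applies to the Huber loss whenever the length of $I$ exceeds the Huber threshold.

**Proof** For part 2, $A$ has a finite rank $r$ on functions vanishing outside $I$. By (9), (5) and (8), the matrix has rank at most $r+2$. We prove part 1 in three steps.

Step 1. Choose the perturbations. By Lemma 12, $A$ has infinite rank on $C_c^\infty(I)$. A bilinear form vanishing on a subspace of codimension $c$ has rank at most $2c$. Hence $A$ is nonzero on every subspace of finite codimension. One such subspace is

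$$\mathcal W=\Big\{\xi\in C_c^\infty(I):\int\xi=0,\ \int\varphi_j\xi=0\ (1\le j\le J),\ A(q,\xi)=h(q,\xi)=0\Big\}.$$

Pick $\xi_1,\eta_1\in\mathcal W$ with $A(\xi_1,\eta_1)=1$, pass to their $A$-orthogonal complement in $\mathcal W$, and repeat. This yields $\xi_i,\eta_i\in\mathcal W$, $1\le i\le2n$, with

$$A(\xi_i,\eta_j)=\delta_{ij},\qquad A(\xi_i,\xi_j)=A(\eta_i,\eta_j)=0.$$

Step 2. Produce the field. Write $\vec v-\nabla f=(b_1,\dots,b_n)^T$. Choose a constant $R$ with $R^2+b_\ell>0$ near $X$ for all $\ell$, and put $r_\ell=(R^2+b_\ell)^{1/2}$. For $N\ge1$ define

$$\zeta_x=\frac1{\sqrt N}\sum_{\ell=1}^n\Big\{r_\ell(x)\big[\cos(Nx^\ell)\,\xi_\ell+\sin(Nx^\ell)\,\eta_\ell\big]+R\big[\cos(Nx^\ell)\,\xi_{n+\ell}-\sin(Nx^\ell)\,\eta_{n+\ell}\big]\Big\},$$

where $x^\ell$ is the $\ell$-th coordinate. A term $u\xi_i+w\eta_i$ contributes $u\,dw-w\,du$ to $A(\zeta,d\zeta)$, and there are no cross terms. Therefore

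$$A(\zeta_x,\partial_\ell\zeta_x)=r_\ell^2-R^2=b_\ell.$$

Step 3. Cancel the denominator. For large $N$ we have $|h(\zeta_x,\zeta_x)|\le1/2$ near $X$. Set

$$\sigma(x)=\Big(\frac{H(q)}{1-h(\zeta_x,\zeta_x)}\Big)^{1/2},\qquad q_x=q+\sigma(x)\zeta_x.$$

The perturbation is uniformly $O(N^{-1/2})$ and is supported in a fixed compact subset of $I$. Fix $N$ so large that $|q_x-q|\le\delta q$. Since $\zeta_x\in\mathcal W$, each $q_x$ is a probability density with the required integrals. Moreover,

$$H(q_x)=H(q)+\sigma^2h(\zeta_x,\zeta_x)=\sigma^2,\qquad A(q_x,\partial_\ell q_x)=\sigma^2A(\zeta_x,\partial_\ell\zeta_x)=\sigma^2b_\ell.$$

The derivative of $\sigma$ drops out because $A(q,\zeta_x)=A(\zeta_x,\zeta_x)=0$. Now (9) gives $\vec a_\rho=\vec v$. ■

**Proof of Proposition 16.** In Theorem 17 take $q$ even, $f=0$, $\varphi_1(y)=y$ and $\varphi_2(y)=\mathbf 1\{y\le0\}$. Then apply Theorem 7. ■

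## 5. Increasing the Number of Points

With three or more labels, a loss can detect which of them is an outlier. One might therefore hope for a scheme that is both conservative and robust. We now let $k\ge2$ be arbitrary and $Y=\mathbb R$. The loss may be of either type and need not be convex. Write $q^\tau=q(\cdot-\tau)$.

**Definition 18** *A loss is **calibrated** if $\vec a_\rho=\nabla f$ for every regular distribution with $P_x=q^{f(x)}$, where $f$ is smooth and $q\in C_c^\infty(\mathbb R)$ is a probability density. For a conservative loss with potential $T$, the **outlier bias** at such a density $q$ is*

$$B(\varepsilon)=\limsup_{|\tau|\to\infty}\frac{\big|T((1-\varepsilon)q+\varepsilon q^\tau)-T(q)\big|}{|\tau|}.$$

To interpret $B$, let $P_x=(1-\varepsilon(x))q+\varepsilon(x)q^\tau$, with a contamination rate rising from $0$ at one point to $\varepsilon$ at another. For a calibrated conservative loss, the numerator is the absolute value of the line integral of $\vec a_\rho$ between the two points. Thus $B(\varepsilon)>0$ means that the learned field can grow linearly with the size of the outliers.

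For comparison, let $V$ be an even convex Lipschitz loss on pairs. It is calibrated by (9). In this model $H(P_x)\ge H(q)/2$, so

$$|\vec a_\rho|\le4\|V'\|_\infty|\nabla\varepsilon|/H(q)$$

for all $\tau$. The next theorem shows that no calibrated conservative loss offers this protection.

**Theorem 19** *Let $j=\lfloor k/2\rfloor$.*

1. *For every calibrated conservative loss on $k$ points and every $q$,*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-j}B(\varepsilon)>0.$$

2. *There is a calibrated conservative loss on $k$ points, convex in $t$, for which $B(\varepsilon)=\varepsilon^j/(\varepsilon^j+(1-\varepsilon)^j)$ for every $q$.*

The idea is to follow the potential along the mixtures from $q$ to $q^\tau$. It must rise by $\tau$, and its derivative is a rational function of bounded degree. Robustness would require it to stay flat near both ends. A degree bound alone does not prevent this, as the step $\tau\arctan(\tau(u-1))$ shows. But the derivative of that step has residues of order $\tau$, and conservative losses cannot produce large residues.

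For $\mu,\eta\in\mathcal M_+$, formula (2) gives

$$\omega_{\mu+u\eta}(\eta)=\frac{N(u)}{D(u)},\qquad D(u)=H(\mu+u\eta).\tag{11}$$

Here $N$ is a polynomial of degree at most $k-1$. The polynomial $D$ has degree exactly $k$ and no zero in $[0,\infty)$.

**Lemma 20** *For a conservative loss, the sum of the absolute values of the residues of (11) in $\mathbb C$ is bounded uniformly over $\mu,\eta\in\mathcal M_+$.*

The proof is in Appendix B.

**Proof of Theorem 19.** Steps 1–3 prove part 1, and Step 4 proves part 2.

Step 1. Symmetries of the potential. Calibration with $f=0$, together with (3), gives $\omega_q(q)=0$. Hence $T(cq)=T(q)$ for $c>0$. Calibration with linear $f$ then gives $T(q^\tau)=T(q)+\tau$. Both identities hold for every smooth compactly supported density, including mixtures. So the function $G_\tau(u)=T(q+uq^\tau)-T(q)$ satisfies

$$G_\tau(1/u)=\tau+G_{-\tau}(u),\qquad u>0.$$

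Suppose part 1 fails. Substituting $\varepsilon=u/(1+u)$, we find $u_i\downarrow0$ and finite numbers $b_i=o(u_i^j)$ such that

$$\limsup_{\tau\to+\infty}\Big|\frac{G_\tau(u_i)}\tau\Big|\le b_i,\qquad\limsup_{\tau\to+\infty}\Big|\frac{G_\tau(1/u_i)}\tau-1\Big|\le b_i.\tag{12}$$

Step 2. A rational limit. By (11), $G_\tau'=N_\tau/D_\tau$. Rescale numerator and denominator so that the largest coefficient of $D_\tau$ has modulus one. Pass to a sequence $\tau\to+\infty$ along which $D_\tau$ converges to a polynomial $D\ne0$ of degree at most $k$. Let $Z$ be the zero set of $D$, and fix $u_*>0$ outside $Z$. Partial fractions give

$$\frac{N_\tau(u)}{D_\tau(u)}=R_\tau'(u)+\sum_l\frac{c_{l,\tau}}{u-w_{l,\tau}},\tag{13}$$

where the $w_{l,\tau}$ are the roots of $D_\tau$, and $D_\tau R_\tau$ is a polynomial of degree at most $k$. Choose the additive constant so that $R_\tau(u_*)=G_\tau(u_*)$. By Lemma 20, $\sum_l|c_{l,\tau}|=O(1)$.

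Fix $u>0$ outside $Z$. For large $\tau$, every root $w$ of $D_\tau$ stays a fixed distance from $u$ and $u_*$. The integral $\int_{u_*}^u(v-w)^{-1}dv$ has real part $\log(|u-w|/|u_*-w|)$, which is therefore bounded. Its imaginary part has modulus at most $\pi$. Integrating (13) yields

$$G_\tau(u)=R_\tau(u)+O(1).$$

By (12), the polynomials $D_\tau R_\tau/\tau$ are then bounded at each of $k+1$ distinct points $u_i\notin Z$. They converge along a subsequence. Hence $R_\tau/\tau$ converges locally uniformly on $\mathbb C\setminus Z$ to a rational function $R$, and for all large $i$,

$$|R(u_i)|\le b_i,\qquad|R(1/u_i)-1|\le b_i.$$

Step 3. Count zeros. Since $R$ is rational and $b_i=o(u_i^j)$,

$$R(u)=O(u^{j+1})\ \text{ as }u\to0,\qquad R(u)=1+O(u^{-j-1})\ \text{ as }u\to\infty.$$

In particular $R$ is not constant. By (13), $N_\tau/\tau\to DR'$ on $\mathbb C\setminus Z$. A pointwise limit of polynomials of bounded degree is a polynomial, so $DR'$ is a nonzero polynomial. It vanishes to order at least $j$ at $0$, and its degree is at most $k-j-2$. Thus $2j+2\le k$, contradicting $j=\lfloor k/2\rfloor$.

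Step 4. Attain the exponent. Let $w(y_1,\dots,y_j)=\exp\{-\sum_{i=1}^j(y_i-y_1)^2\}$, and define

$$U(\mu)=\int w\,d\mu^{\otimes j},\qquad W(\mu)=\int y_1w\,d\mu^{\otimes j},\qquad T=W/U.$$

Then $dT=(U\,dW-W\,dU)/U^2$. If $k$ is odd, multiply numerator and denominator by $\mu(\mathbb R)$.

The denominator is now the integral of a positive continuous function $h_0(\mathbf y)$ against $k$ copies of $\mu$. The numerator, evaluated at $\xi$, is a sum of integrals against $k-1$ copies of $\mu$ and one copy of $\xi$. After renaming variables, it is the integral of one continuous function $\psi_0(\mathbf y)$ with $\xi$ in the second place. By (2), the convex loss

$$L(\mathbf y;t)=\tfrac12h_0(\mathbf y)\,t_2^2-\psi_0(\mathbf y)\,t_2$$

is admissible and has $\omega=dT$. It is calibrated because $T(c\mu)=T(\mu)$ and $T(q^\tau)=T(q)+\tau$.

Take $\mu=(1-\varepsilon)q+\varepsilon q^\tau$ and let $|\tau|\to\infty$. Tuples meeting both components have exponentially small weight. Hence $U(\mu)\to(\varepsilon^j+(1-\varepsilon)^j)U(q)$ and $W(\mu)/\tau\to\varepsilon^jU(q)$, which gives the formula for $B$. ■

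**Corollary 21** *Let $T_0$ be a translation equivariant functional. Suppose that, for some density $q\in C_c^\infty(\mathbb R)$ and each small $\varepsilon$, the values $T_0((1-\varepsilon)q+\varepsilon q^\tau)$ are bounded in $\tau$. Then no admissible loss, on any number of points, has $\vec a_\rho=\nabla[T_0(P_x)]$ for all regular $\rho$.*

**Proof** Such a loss would be calibrated and conservative. In the model following Definition 18, its potential would have the same increments as $T_0$. Thus $B(\varepsilon)=0$ for small $\varepsilon$, contradicting Theorem 19. ■

This applies to every location functional with a positive breakdown point.

## 6. Discussion

Fitting a vector field to label comparisons yields a gradient for all smooth distributions only for exceptional losses, and in regression none of the calibrated ones has a positive breakdown point. Four points delimit the results.

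1. Estimating the function: Schemes that fit a function together with the field, as in Mukherjee and Wu (2006), lie outside Definition 1. So do losses whose scale changes with the sample size. Corollary 21 shows that some departure from a fixed admissible loss is needed to learn the gradient of a robust location functional.

2. Size of the effect: By (5), (8) and (9), the curl for an even loss is quadratic in the derivative of the noise law. In Theorem 17 the noise law stays close to $q$ but oscillates rapidly in $x$. Slowly varying noise produces a small curl, and symmetric noise produces none.

3. Rates and regularity: Theorem 7 serves to identify the limit, and we have not optimized its rate. We have not treated designs that jump at the boundary, or the hinge loss on binary labels, which is of neither type S nor type R.

4. More than two points: Lemma 10 and Theorem 19 hold for every $k$, but the explicit list of potentials in Theorem 11 is for pairs. The corresponding list for $k\ge3$ remains to be found.

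## Appendix A

Lemma 8 uses the following contraction inequality.

**Theorem 22** *(Maurer, 2016) Let $\mathcal F$ be a class of maps $X\to\mathbb R^n$, let $x_1,\dots,x_N\in X$, and let $F_1,\dots,F_N:\mathbb R^n\to\mathbb R$ be $C_0$-Lipschitz for the Euclidean norm. For independent uniform signs $\epsilon_i$ and $\epsilon_{i\ell}$,*

$$E\sup_{\vec f\in\mathcal F}\sum_{i=1}^N\epsilon_iF_i(\vec f(x_i))\le\sqrt2\,C_0\,E\sup_{\vec f\in\mathcal F}\sum_{i=1}^N\sum_{\ell=1}^n\epsilon_{i\ell}f_\ell(x_i).$$

## Appendix B

**Proof of Lemma 20.** Choose $(\mu_0,\eta_0)\in\mathcal M_+^2$ for which $H(\mu_0+u\eta_0)$ has the largest possible number $r\le k$ of distinct complex roots. Let $S_0$ be the sum of the absolute values of the residues of (11) for this pair. We show that $S_0$ bounds the corresponding sum for any other pair $(\mu_1,\eta_1)$.

Step 1. Contour integrals are locally constant. Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ and $\eta_\theta=(1-\theta)\eta_0+\theta\eta_1$. For $0<\theta<1$ and $u>0$, Lemma 10 and (2) give

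$$\partial_uT(\mu_\theta+u\eta_\theta)=\frac{N(\theta,u)}{D(\theta,u)},\qquad\partial_\theta T(\mu_\theta+u\eta_\theta)=\frac{M(\theta,u)}{D(\theta,u)},$$

where $N$, $M$ and $D=H(\mu_\theta+u\eta_\theta)$ are polynomials. Hence $\partial_\theta(N/D)=\partial_u(M/D)$. This is an identity of rational functions, so it holds for complex $\theta$ and $u$. Consequently, if $D(\theta_0,\cdot)$ has no zero on a circle $\Gamma$, then $\oint_\Gamma(N/D)\,du$ is constant for complex $\theta$ near $\theta_0$.

Step 2. The generic number of roots is $r$. Apply the Euclidean algorithm to $D$ and $\partial_uD$ over the field $\mathbb C(\theta)$. It shows that, outside a finite set of $\theta$, the polynomial $D(\theta,\cdot)$ has degree $k$ and a fixed number $r'$ of distinct roots. Since $\mu_\theta,\eta_\theta\in\mathcal M_+$ for all $\theta\in[0,1]$, maximality gives $r'\le r$. Rouché's theorem near $\theta=0$ gives $r'\ge r$.

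Let $\Theta$ be the set of $\theta\in\mathbb C$ for which $D(\theta,\cdot)$ has degree $k$ and exactly $r$ distinct roots. It contains $0$ and has finite complement, so it is connected.

Step 3. Compare residues. Let $S(\theta)$ be the sum of the absolute values of the residues of $N(\theta,\cdot)/D(\theta,\cdot)$. For $\theta_0\in\Theta$, surround the $r$ roots by small disjoint discs. For nearby $\theta\in\Theta$, each disc contains a root by Rouché's theorem, and hence exactly one distinct root. By Step 1 the residue there is unchanged. So $S$ is locally constant on $\Theta$, and $S=S_0$ throughout $\Theta$.

Finally, surround the roots of $D(1,\cdot)$ by small disjoint discs, and take $\theta\in\Theta$ close to $1$. By Step 1, each residue at parameter $1$ is the sum of the residues at parameter $\theta$ in the corresponding disc. The triangle inequality gives $S(1)\le S(\theta)=S_0$. ■

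## References

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *Proc. Conference on Learning Theory*, 2017.

M. D. Cattaneo, M. Jansson, and K. Nagasawa. Robust inference for convex pairwise difference estimators. arXiv:2510.05991, 2025.

Y. Feng, Y. Yang, and J. A. K. Suykens. Robust gradient learning with applications. *IEEE Trans. Neural Netw. Learn. Syst.*, 27:822–835, 2016.

P. C. Fishburn. Transitive measurable utility. *J. Econom. Theory*, 31:293–317, 1983.

X. Guo. Learning gradients via an early stopping gradient descent method. *J. Approx. Theory*, 162:1919–1944, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

B. E. Honoré and J. L. Powell. Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press, 2005.

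E. L. Lehmann. Robust estimation in analysis of variance. *Ann. Math. Statist.*, 34:957–966, 1963.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Proc. Algorithmic Learning Theory*, 2016.

S. Mukherjee and Q. Wu. Estimation of gradients and coordinate covariation in classification. *J. Mach. Learn. Res.*, 7:2481–2514, 2006.

S. Mukherjee, Q. Wu, and D. X. Zhou. Learning gradients on manifolds. *Bernoulli*, 16:181–207, 2010.

S. Mukherjee and D. X. Zhou. Learning coordinate covariances via gradients. *J. Mach. Learn. Res.*, 7:519–549, 2006.

M. S. Narasimhan and S. Ramanan. Existence of universal connections. *Amer. J. Math.*, 83:563–572, 1961.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.
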